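# Matrix Completion from Deterministic Sampling Patterns: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Lee, Mazumder, Song and Honorio (2023) asserts that nuclear norm minimization recovers every incoherent symmetric low-rank matrix whose observation graph is sufficiently well connected and nearly regular. We show that this statement is false, already in rank one and for any value of its constant, so it has no proof as stated. We then give a short proof of a corrected theorem. It adds a lower bound on the Gram matrix seen by each row and column, and it has a larger constant. It retains the claimed sample complexity $O(nr^2)$ on expanders, and it also covers rectangular matrices and noisy observations. The proof constructs no dual certificate. We also give a brief proof, at full strength, of the two theorems of Lee et al. on rectangular matrices.

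## 1 Introduction

Matrix completion asks for a matrix of rank $r$ given some of its entries. If these are drawn at random, incoherence of the singular vectors is enough for nuclear norm minimization to succeed. A fixed sampling pattern is harder to analyze, because the matrix may be badly aligned with it.

Lee et al. (2023) describe an arbitrary pattern by the connectivity and degree deviations of its observation graph. Their main result, Theorem 5 there, says that these quantities and standard incoherence suffice for exact recovery of a symmetric matrix. Our aim was a simpler proof of that theorem. **That aim cannot be met, because the theorem is false.** We prove the following instead.

- There is a $63\times63$ counterexample of rank one. It belongs to a family that defeats every constant and also refutes the noisy version of the theorem (Theorem 2).
- The claimed rate is correct under one additional assumption and with a larger constant, even without symmetry (Theorems 3–5).
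- The rectangular theorems of Lee et al. hold with their original constants, by a much shorter argument (Theorem 1).

The corrected theorem is proved by estimating one weighted sum of squares. An algebraic identity splits the main part of this sum into a term controlled by the new assumption and a term controlled by the spectrum of the graph. No iteration is needed.

**Notation.** We write $X_i$ for the $i$-th row of $X$, viewed as a column vector, and $X_{:,j}$ for its $j$-th column. The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$, and $\|X\|_{2,\infty}=\max_i\|X_i\|$. The singular values, in decreasing order, are $\sigma_l(X)$. The entrywise product is $\circ$, the all-ones matrix is $J$, and $D_a$ is the diagonal matrix with diagonal $a$.

## 2 Problem Definition and Previous Results

### 2.1 Problem Definition

Let $M=U\Sigma V^\top\in\mathbb R^{n_1\times n_2}$ be a compact singular value decomposition of rank $r\ge1$. Fix a nonempty set $\Omega$ of positions and put $p=|\Omega|/(n_1n_2)$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero. The exact and approximate completion programs are

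$$\min_X\|X\|_*\quad\text{subject to}\quad P_\Omega(X)=P_\Omega(M),\tag{1}$$

$$\min_X\|X\|_*\quad\text{subject to}\quad \|P_\Omega(X-M-E)\|_F\le\delta.\tag{2}$$

The noise entries are independent, with $\mathbb E e^{tE_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$.

We say that (2) is *stable with constant $C$* if the following holds for every $\eta\in(0,1)$ and $\delta\ge4\sigma\sqrt{|\Omega|}+2\sigma\sqrt{\log(1/\eta)}$. With probability at least $1-\eta$, every solution $\hat M$ satisfies

$$\|\hat M-M\|_F\le4\delta\sqrt{C\min(n_1,n_2)/p}+2\delta.\tag{3}$$

The standard incoherence assumption is:

**A1.** $\|U\|_{2,\infty}\le\rho_1:=\sqrt{\mu_0r/n_1}$ and $\|V\|_{2,\infty}\le\rho_2:=\sqrt{\mu_0r/n_2}$.

### 2.2 Observation Graph Properties

We use the parameters of Lee et al. Let $A$ be the indicator matrix of $\Omega$, viewed as a bipartite graph, and let $\Pi_k$ be the orthogonal projection of $\mathbb R^{n_k}$ onto $\mathbf 1^\perp$.

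- The degree deviations are $\xi_1=\|\Pi_1A\mathbf 1\|/\sqrt{n_2}$ and $\xi_2=\|\Pi_2A^\top\mathbf 1\|/\sqrt{n_1}$.
- $\Delta$ is the mean of the largest row degree and the largest column degree.
- $\varphi$ is the second-smallest eigenvalue of the Laplacian.
- $\psi=\max\{\Delta-\varphi,\ \bar\Delta-\bar\varphi\}$, where bars refer to the complement $J-A$.

These combine into
$$\gamma=\frac{\sqrt{n_1n_2}}{|\Omega|}\,\mu_0r\,(\xi_1+\xi_2+\psi).$$

In the symmetric setting, $n_1=n_2=n$ and $\xi_1=\xi_2=\xi$. There $A$ may also be read as an undirected graph with loops, with Laplacian $D_{A\mathbf 1}-A$. Everything below holds under both readings.

### 2.3 Previous Results on Nuclear Norm Minimization

#### 2.3.1 When Sampling is Uniformly at Random

The random model goes back to Candès and Recht (2009), and its noisy version to Candès and Plan (2010). Building on Recht (2011), Chen (2015) showed that $O(\mu_0nr\log^2n)$ entries suffice under A1 alone. Recent preprints of Hariri (2026) and Yan et al. (2026) reach $O(\mu_0nr\log n)$. These results fix $M$ before drawing $\Omega$, so they do not apply to a prescribed pair $(M,\Omega)$.

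#### 2.3.2 When Sampling is Deterministic

The statement at issue is the following.

**Claim (Theorems 5 and 6 in Lee et al., 2023).** *Let $M$ be symmetric and satisfy A1. If*
$$|\Omega|>3\mu_0nr(2\xi+\psi),\tag{4}$$
*then $M$ is the only solution of (1). If $|\Omega|\gtrsim\mu_0nr^{1.5}(2\xi+\psi)$, then (2) is stable.*

For rectangular matrices, Lee et al. adapt an assumption of Bhojanapalli and Jain (2014).

**A2.** $\|p^{-1}\sum_{j\in S}V_jV_j^\top-I_r\|\le\theta$ for every $S\subseteq\{1,\dots,n_2\}$ whose size lies between the smallest and largest row degrees. The same holds for $U$ and the column degrees.

Under A2 they extend the theorem of Burnwal and Vidyasagar (2020) to irregular graphs.

**Theorem 1 (Theorems 7 and 8 in Lee et al., 2023).** *Assume A1 and A2 with $\theta+\gamma<1$, and put*
$$\tau=\gamma+\sqrt{\frac{r(\theta^2+\gamma^2)}{p(1-\theta-\gamma)}}.$$
*If $\tau<1$, then $M$ is the only solution of (1). If $\tau\le1/2$, then (2) is stable with an absolute constant.*

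Three difficulties remain in this line of work.

- The proof of the Claim, in Appendix C of Lee et al., treats $Z\mapsto PZP$ and $Z\mapsto(I-P)Z(I-P)$ as complementary projections, where $P=UU^\top$. This omits $PZ(I-P)+(I-P)ZP$, which need not vanish for symmetric $Z$.
- The condition in Theorem 1 contains $1/p$. On a $d$-regular graph with $\psi$ of order $\sqrt d$, it requires $|\Omega|\gtrsim(nr)^{1.5}$.
- Bhojanapalli and Jain (2014, Theorem 4.2) state the rate $O(nr^2)$ on regular expanders under A1 and A2 with $\theta\le1/6$. Burnwal and Vidyasagar (2020) found a gap in that proof.

## 3 Matrix Completion under a Neighborhood Condition

### 3.1 The Neighborhood Condition

Attach to each row and column the Gram matrix of its neighbors:
$$S_i=\frac1p\sum_{j:(i,j)\in\Omega}V_jV_j^\top,\qquad S'_j=\frac1p\sum_{i:(i,j)\in\Omega}U_iU_i^\top.$$

**A3.** For some $\kappa\in(0,1]$, we have $S_i\succeq\kappa I_r$ and $S'_j\succeq\kappa I_r$ for all $i,j$.

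Assumption A2 with $\theta<1$ implies A3 with $\kappa=1-\theta$. Unlike A2, the assumption A3 is one-sided and concerns only the neighborhoods that occur in the graph.

The condition is due to Liu, Liu, Yuan and Wang (2018). In their terminology, $M$ is isomeric with relative condition number at least $\kappa p$. Their Theorem 4.2 gives exact recovery when $\kappa p>3/4$. We will allow $p$ to tend to zero.

They also show that invertibility of these Gram matrices is necessary for $M$ to be determined among matrices of rank at most $r$. Indeed, if $S_iy=0$ with $y\neq0$, then $M+e_i(Vy)^\top$ is another such matrix with the same observations.

### 3.2 Theoretical Results for Symmetric Matrices

Our first result refutes the Claim. Its proof is in Appendix A.1.

**Theorem 2 (Failure under A1 alone).** *Let $m\ge4$ be a power of two and let $n=4m^2-1$. There is a symmetric pattern containing the diagonal, with*
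$$|\Omega|=n(2m^2-1),\qquad \xi=0,\qquad\psi=m,$$
*and there are positive semidefinite matrices $M_+,M_-$ of rank one, satisfying A1 with $\mu_0=2$, such that*
$$P_\Omega(M_+)=P_\Omega(M_-),\qquad\|M_+\|_*=\|M_-\|_*,\qquad\|M_+-M_-\|_F=4m.$$

Neither matrix can be the only solution of (1). Yet (4) reads $2m^2-1>6m$, which for $m=4$ is $31>24$. The ratio of the two sides is unbounded, so no constant in place of $3$ rescues the Claim.

The noisy assertion fails as well. Take $\eta<1/2$, and take $\sigma$ and $\delta$ so small that the right side of (3) is less than $2m$. The two matrices produce identical data, and no estimate is that close to both.

The obstruction has precedents. Bhojanapalli and Jain (2014, Claim 5.2) show in rank two that A1 alone cannot give recovery of all matrices from one pattern. Hiding the sign of a row is the idea behind the lower bound of Candès and Tao (2010). Theorem 2 realizes this obstruction within the exact hypotheses of the Claim.

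Adding A3 restores both conclusions.

**Theorem 3 (Completion of symmetric matrix).** *Let $M$ be symmetric and satisfy A1 and A3. If*
$$|\Omega|\ge(100/\kappa)^4\,\mu_0nr(2\xi+\psi),$$
*then $M$ is the only solution of (1), and (2) is stable with constant $3/\kappa$.*

For fixed $\kappa$, this is (4) up to a constant factor. In the noisy case it has $r$ where the Claim has $r^{1.5}$.

### 3.3 Theoretical Results for Rectangular Matrices

Symmetry plays no part in Theorem 3. The general statements follow, and their proofs are in Appendix B.

**Theorem 4 (Exact completion of rectangular matrix).** *Assume A1, A3 and $\gamma\le(\kappa/100)^4$. Then $M$ is the only solution of (1).*

**Theorem 5 (Approximate completion of rectangular matrix).** *Under the same assumptions, (2) is stable with constant $3/\kappa$.*

Consider a $d$-regular $n\times n$ pattern with $\sigma_2(A)\le c\sqrt d$. Then $\xi_1=\xi_2=0$ and $\psi\le c\sqrt d$, so it suffices that
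$$|\Omega|=nd\ge(100/\kappa)^8c^2\mu_0^2nr^2.$$
With $\kappa=5/6$, this establishes the rate stated by Bhojanapalli and Jain, with a larger constant.

Lee et al. ask whether their rectangular results can be freed of A2 and of the suboptimal rate. Theorems 2, 4 and 5 show that the rate can be improved, and that A2 can be weakened to A3 but cannot simply be dropped.

Our constant is large and has not been optimized. Theorem 1 is therefore not subsumed numerically, and we prove it separately in Appendix B.2.

## 4 Concluding Remarks

Connectivity and near-regularity control averages over many rows. They do not prevent a single row from observing only uninformative entries, and symmetry does not prevent this either. Once A3 excludes that possibility, the graph parameters of Lee et al. give the rate that they proposed. We have not determined the best dependence on $\kappa$.

## References

- S. Bhojanapalli and P. Jain (2014). Universal matrix completion. *ICML*. arXiv:1402.2324.
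- S. P. Burnwal and M. Vidyasagar (2020). Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: exact and stable recovery. arXiv:1908.00963.
- E. J. Candès and Y. Plan (2010). Matrix completion with noise. *Proceedings of the IEEE* 98.
- E. J. Candès and B. Recht (2009). Exact matrix completion via convex optimization. *Foundations of Computational Mathematics* 9.
- E. J. Candès and T. Tao (2010). The power of convex relaxation: near-optimal matrix completion. *IEEE Transactions on Information Theory* 56.
- Y. Chen (2015). Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory* 61.
- E. Hariri (2026). Optimal matrix completion. arXiv:2611.40571.
- E. Heiman, G. Schechtman and A. Shraibman (2014). Deterministic algorithms for matrix completion. *Random Structures & Algorithms* 45.
- H. Lee, R. Mazumder, Q. Song and J. Honorio (2023). Matrix completion from general deterministic sampling patterns. arXiv:2306.02283.
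- G. Liu, Q. Liu, X.-T. Yuan and M. Wang (2018). Matrix completion with deterministic sampling: theories and methods. arXiv:1805.02313.
- B. Recht (2011). A simpler approach to matrix completion. *Journal of Machine Learning Research* 12.
- H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

## Appendix A. Proof of Theorems for Symmetric Matrices

### A.1 Proof of Theorem 2

We use the classical symplectic graph. Write $m=2^k$ and index rows and columns by the nonzero vectors of $\mathbb F_2^{2k+2}$. Observe $(x,y)$ when
$$\sum_{l=1}^{k+1}(x_{2l-1}y_{2l}+x_{2l}y_{2l-1})=0.$$
This form is symmetric and nondegenerate, and it vanishes when $x=y$.

Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Thus every vertex has $2m^2-1$ neighbors, itself included, and two distinct vertices have $m^2-1$ common neighbors. Hence $\xi=0$ and
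$$A^2=m^2I+(m^2-1)J.$$
On $\mathbf 1^\perp$, the eigenvalues of $A$ are therefore $\pm m$. Since $\operatorname{tr}A=n$, these $n-1$ eigenvalues sum to $2m^2$, so both signs occur. On the same subspace, $J-A$ acts as $-A$. It follows that $\Delta-\varphi=\bar\Delta-\bar\varphi=m$ under either reading of the graph.

Fix a vertex $x$, let $S$ be the set of its $2m^2$ non-neighbors, and put
$$M_\pm=(\mathbf 1_S\pm e_x)(\mathbf 1_S\pm e_x)^\top.$$
Both matrices have nuclear norm $2m^2+1$. Their singular vectors have squared entries at most $1/(2m^2+1)\le2/n$. Their difference $2(\mathbf 1_Se_x^\top+e_x\mathbf 1_S^\top)$ vanishes on $\Omega$ and has Frobenius norm $4m$. ∎

### A.2 Proof of Theorem 3

Here $\gamma=\mu_0nr(2\xi+\psi)/|\Omega|$, so Theorems 4 and 5 apply. ∎

## Appendix B. Proof of Theorems for Rectangular Matrices

Put
$$B=J-A/p,\qquad Z_\perp=(I-UU^\top)Z(I-VV^\top).$$
Lemma 2 in Appendix C gives $\rho_1\rho_2\|B\|\le\gamma$. Also, $B\circ Z=Z$ for every $Z$ that vanishes on $\Omega$.

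We use the Schur multiplier norm $\|L\|_{\rm m}=\max_{\|Q\|\le1}\|L\circ Q\|$. It is submultiplicative under $\circ$, and by Lemma 3 it satisfies $\|FG^\top\|_{\rm m}\le\|F\|_{2,\infty}\|G\|_{2,\infty}$.

The following lemma is the main step.

**Lemma 1.** *Assume A1, A3 and $\gamma\le(\kappa/100)^4$. If $P_\Omega(Z)=0$, then $|\langle UV^\top,Z\rangle|\le\frac12\|Z_\perp\|_*$.*

The proof uses three familiar devices. The minimization in Step 1 is a $K$-functional from interpolation theory. The formula $1/(a+b)=\int_0^\infty e^{-ta}e^{-tb}\,dt$ is the usual way to treat Cauchy kernels. The splitting into rows and columns in Step 4 is dual to the $\ell_{\infty,2}$ norm of Chen (2015).

**Proof.** Let $Z\ne0$. Set $\omega=\kappa/4$ and $\varepsilon=\kappa/50$, so that $\gamma\le\varepsilon^4/16$.

**1) Choice of decomposition and weights.** Among all decompositions
$$Z=T+H,\qquad T=YV^\top+UX^\top,$$
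choose one minimizing $N+\omega h$, where
$$N=\rho_1\sum_i\|Y_i\|+\rho_2\sum_j\|X_j\|,\qquad h=\|H\|_*.$$
A minimizer exists because the objective is continuous and coercive in $(Y,X)$. Rescale $Z$ so that $N+h=1$. Since $Z_\perp=H_\perp$, we have $\|Z_\perp\|_*\le h$.

Let $W$ have rows $\rho_1Y_i/\|Y_i\|$, with a zero row wherever $Y_i=0$. We claim that $\|W\|\le\omega$. If $W\neq0$, take its top singular vectors $x,y$, and note that $x_i=0$ wherever $Y_i=0$. For small $t>0$, replacing $Y$ by $Y-txy^\top$ lowers $N$ by $t\|W\|+O(t^2)$ and raises $h$ by at most $t$. Minimality proves the claim. The same argument applies to $X$.

Factor $H=FG^\top$ with $\|F\|_F^2=\|G\|_F^2=h$. Choose strictly positive weights
$$a_i\ge\frac{\|Y_i\|}{\rho_1}+\frac{\varepsilon\|F_i\|^2}{\rho_1^2},\qquad b_j\ge\frac{\|X_j\|}{\rho_2}+\frac{\varepsilon\|G_j\|^2}{\rho_2^2},$$
close enough to equality that
$$s:=\rho_1^2\sum_ia_i+\rho_2^2\sum_jb_j\le N+3\varepsilon.$$
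Define $L_1=D_a^{-1}YV^\top$, $L_2=UX^\top D_b^{-1}$ and $L_3=D_a^{-1/2}HD_b^{-1/2}$. The rows of $D_a^{-1}Y$ are those of $W$ multiplied by numbers in $[0,1]$, and likewise for $X$. Together with Lemma 3, this gives
$$\|L_1\|,\|L_2\|\le\omega,\qquad\|L_1\|_{\rm m},\|L_2\|_{\rm m}\le\rho_1\rho_2,\qquad\|L_3\|_{\rm m}\le\rho_1\rho_2/\varepsilon.\tag{5}$$

Write $[Q,Q']=\sum_{i,j}Q_{ij}Q'_{ij}/(a_i+b_j)$. We will estimate
$$\mathcal E:=[Z,Z]=\big([T,T]-[H,H]\big)+2[Z,H].$$

**2) Bound of $[T,T]-[H,H]$.** Put
$$K_{ij}=\frac{a_ib_j}{a_i+b_j},\qquad L=(L_1-L_2)\circ(L_1-L_2)+L_3\circ L_3.$$
Since $T_{ij}=a_i(L_1)_{ij}+b_j(L_2)_{ij}$, expanding the square gives
$$\frac{T_{ij}^2-H_{ij}^2}{a_i+b_j}=a_i(L_1)_{ij}^2+b_j(L_2)_{ij}^2-K_{ij}L_{ij}.\tag{6}$$
The left side vanishes on $\Omega$, where $T=-H$. Multiplying it by $B_{ij}$ therefore changes nothing. Summing over $i,j$, we obtain
$$[T,T]-[H,H]=\sum_i\frac{Y_i^\top(I-S_i)Y_i}{a_i}+\sum_j\frac{X_j^\top(I-S'_j)X_j}{b_j}-\langle B\circ L,K\rangle.$$
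By A3 and the choice of weights, the two sums total at most $(1-\kappa)N$.

For the last term, the formula $K_{ij}=\int_0^\infty(a_ie^{-ta_i})(b_je^{-tb_j})\,dt$ expresses $K$ as an integral of rank-one matrices. By Cauchy–Schwarz,
$$\|K\|_*\le\frac12\Big(\sum_ia_i\sum_jb_j\Big)^{1/2}\le\frac{s}{4\rho_1\rho_2}\le\frac1{\rho_1\rho_2}.$$
Hence (5) gives $|\langle B\circ L,K\rangle|\le\|B\|\,\|L\|_{\rm m}\|K\|_*\le\gamma(4+\varepsilon^{-2})\le\varepsilon$. Thus
$$[T,T]-[H,H]\le(1-\kappa)N+\varepsilon.\tag{7}$$

**3) Bound of $[Z,H]$.** For $t>0$ and any matrix $Q$, let $Q(t)=e^{-tD_a/2}Qe^{-tD_b/2}$. Then $[Q,Q']=\int_0^\infty\langle Q(t),Q'(t)\rangle\,dt$. We have
$$Z=B\circ Z=D_a(B\circ L_1)+(B\circ L_2)D_b+D_a^{1/2}(B\circ L_3)D_b^{1/2}$$
and $T=D_aL_1+L_2D_b$. Apply (5) with the scalar bounds $ue^{-tu/2}\le1/t$ and $\sqrt u\,e^{-tu/2}\le1/\sqrt t$ for $u\ge0$. This yields
$$\|Z(t)\|\le\frac{(2+\varepsilon^{-1})\gamma}{t}\le\frac{\varepsilon^3}{9t},\qquad\|T(t)\|\le\frac{2\omega}t\le\frac1{2t}.$$
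In particular $\|H(t)\|\le1/t$. Multiplication by contractions does not increase singular values, so $\sigma_l(H(t))\le\min\{\sigma_l(H),1/t\}$. Consequently
$$\int_0^\infty\sum_lt\,\sigma_l(Z(t))^3\,dt\le\frac{\varepsilon^3}9\,\mathcal E,\qquad\int_0^\infty\sum_lt^{-1/2}\sigma_l(H(t))^{3/2}\,dt\le3h\le3.$$
The second bound uses $\int_0^\infty t^{-1/2}\min\{u,1/t\}^{3/2}\,dt=3u$.

Von Neumann's trace inequality states that $\langle Q,Q'\rangle\le\sum_l\sigma_l(Q)\sigma_l(Q')$. Combining it with Hölder's inequality, with exponents $3$ and $3/2$, gives
$$[Z,H]\le(\varepsilon^3\mathcal E/9)^{1/3}\,3^{2/3}=\varepsilon\,\mathcal E^{1/3}.\tag{8}$$

By (7) and (8), $\mathcal E\le(1-\kappa)N+\varepsilon+2\varepsilon\mathcal E^{1/3}$. If $\mathcal E>1$, the right side would be at most $(1-\kappa+3\varepsilon)\mathcal E<\mathcal E$. So $\mathcal E\le1$, and
$$\mathcal E\le(1-\kappa)N+3\varepsilon.\tag{9}$$

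**4) Comparison with a second decomposition.** Split $Z=R+C$, where
$$R_{ij}=\frac{a_iZ_{ij}}{a_i+b_j},\qquad C_{ij}=\frac{b_jZ_{ij}}{a_i+b_j}.$$
Then $\sum_i\|R_i\|^2/a_i+\sum_j\|C_{:,j}\|^2/b_j=\mathcal E$. The arithmetic–geometric mean inequality and (9) give
$$f:=\rho_1\sum_i\|R_i\|+\rho_2\sum_j\|C_{:,j}\|\le\frac{s+\mathcal E}2\le(1-2\omega)N+3\varepsilon.\tag{10}$$
Since $U^\top R=\sum_iU_iR_i^\top$ and $CV=\sum_jC_{:,j}V_j^\top$, assumption A1 gives
$$|\langle UV^\top,Z\rangle|\le\|U^\top R\|_*+\|CV\|_*\le f.\tag{11}$$

Now try $(RV,\,C^\top U)$ in place of $(Y,X)$. Its value of $N$ is at most $f$. Its remainder is
$$Z_\perp+UU^\top R(I-VV^\top)+(I-UU^\top)CVV^\top,$$
whose nuclear norm is at most $\|Z_\perp\|_*+f$ by (11). By minimality, (10) and $\omega\le1/4$,
$$N+\omega h\le\omega\|Z_\perp\|_*+(1+\omega)f\le\omega\|Z_\perp\|_*+(1-\omega)N+\tfrac{15}4\varepsilon.$$
As $N+h=1$ and $15\varepsilon/(4\omega)=0.3$, this says that $\|Z_\perp\|_*\ge0.7$.

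Therefore $N=1-h\le0.3$, and (10) gives $f\le0.3(1-\kappa/2)+0.06\kappa\le0.3$. So $f\le\frac12\|Z_\perp\|_*$, and (11) finishes the proof. ∎

### B.1 Proof of Theorems 4 and 5

Lemma 1 supplies the hypothesis of Lemma 4(b) with $\tau=1/2$. Since $\gamma\le\kappa/2$, the resulting stability constant is at most $1+2/\kappa\le3/\kappa$. ∎

### B.2 Proof of Theorem 1

We keep the one-step test matrix of Lee et al. Their coordinate estimates on the tangent space are replaced by Lemma 4(a).

Assumption A2 gives A3 with $\kappa=1-\theta$. Let $Q=B\circ(UV^\top)$. By Lemma 3, $\|Q\|\le\gamma$, so $\|Q^\top U\|_F\le\gamma\sqrt r$. The $i$-th row of $QV$ is $(I-S_i)U_i$, so $\|QV\|_F\le\theta\sqrt r$.

Let $P_\Omega(Z)=0$, and put $Y=(I-UU^\top)ZV$ and $X=Z^\top U$. Then $Z=Z_\perp+YV^\top+UX^\top$ is an orthogonal decomposition. By Cauchy–Schwarz and Lemma 4(a),
$$|\langle UV^\top,Z\rangle|=|\langle Q,Z\rangle|\le\gamma\|Z_\perp\|_*+\sqrt{r(\theta^2+\gamma^2)}\,\|Z-Z_\perp\|_F\le\tau\|Z_\perp\|_*.$$
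Lemma 4(b) gives both conclusions. If $\tau\le1/2$, then $\theta+\gamma\le\tau\le1/2$, so the stability constant is at most $3$. ∎

## Appendix C. Other Lemmas

The first lemma is due to Lee et al.; we include a proof.

**Lemma 2.** $\|A-pJ\|\le\xi_1+\xi_2+\psi$. *Equivalently,* $\rho_1\rho_2\|B\|\le\gamma$.

**Proof.** We have
$$A-pJ=\Pi_1A(I-\Pi_2)+(I-\Pi_1)A\Pi_2+\Pi_1A\Pi_2.$$
The first two terms have norms $\xi_1$ and $\xi_2$. For unit vectors $x,y\perp\mathbf 1$, testing the bipartite Laplacian on $(x,y)$ gives $2\varphi\le2\Delta-2x^\top Ay$. So the third term has norm at most $\psi$.

Under the undirected reading, the third term is symmetric. For a unit vector $x\perp\mathbf 1$, the Laplacians of the graph and its complement give $x^\top Ax\le\Delta-\varphi$ and $-x^\top Ax\le\bar\Delta-\bar\varphi$. The same bound follows. ∎

The next inequality goes back to Schur. Estimates of this type were applied to expander sampling by Heiman et al. (2014) and by Bhojanapalli and Jain (2014).

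**Lemma 3.** $\|(FG^\top)\circ Q\|\le\|F\|_{2,\infty}\|G\|_{2,\infty}\|Q\|$.

**Proof.** For unit vectors $x,y$,
$$x^\top\big((FG^\top)\circ Q\big)y=\langle D_xF,\,QD_yG\rangle\le\|D_xF\|_F\,\|Q\|\,\|D_yG\|_F.$$
Finally, $\|D_xF\|_F\le\|F\|_{2,\infty}$, and likewise for $G$. ∎

Part (b) of the last lemma is the standard argument of Candès and Recht (2009) and Candès and Plan (2010).

**Lemma 4.** *Assume A1 and A3 with $\gamma<\kappa$.*

*(a) If $P_\Omega(Z)=0$, then $p(\kappa-\gamma)\|Z-Z_\perp\|_F^2\le\|Z_\perp\|_F^2$.*

*(b) Suppose that $|\langle UV^\top,Z\rangle|\le\tau\|Z_\perp\|_*$ whenever $P_\Omega(Z)=0$. If $\tau<1$, then $M$ is the only solution of (1). If $\tau\le1/2$, then (2) is stable with constant $1+1/(\kappa-\gamma)$.*

**Proof.** (a) Write $T=Z-Z_\perp=YV^\top+UX^\top$, with $Y=(I-UU^\top)ZV$ and $X=Z^\top U$. The summands are orthogonal, so the entries of $K=(YV^\top)\circ(UX^\top)$ sum to zero.

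Moreover $K_{ij}=\langle Y_i\otimes U_i,\,V_j\otimes X_j\rangle$, so $\|K\|_*\le\rho_1\rho_2\|Y\|_F\|X\|_F$. By A3,
$$p^{-1}\|P_\Omega(T)\|_F^2\ge\kappa\big(\|Y\|_F^2+\|X\|_F^2\big)-2\langle B,K\rangle\ge(\kappa-\gamma)\|T\|_F^2.$$
Now use $P_\Omega(T)=-P_\Omega(Z_\perp)$.

(b) Let $P_\Omega(Z)=0$, and let $U'\Sigma'V'^\top$ be a compact singular value decomposition of $Z_\perp$. The matrix $UV^\top+U'V'^\top$ has spectral norm one. Pairing it with $M+Z$ gives
$$\|M+Z\|_*\ge\|M\|_*+(1-\tau)\|Z_\perp\|_*.\tag{12}$$
By (a), $Z\ne0$ implies $Z_\perp\ne0$. This proves uniqueness.

For stability, we first bound the noise, which vanishes if $\sigma=0$. For $\sigma>0$ and an independent standard Gaussian $g$,
$$\mathbb Ee^{E_{ij}^2/(4\sigma^2)}=\mathbb Ee^{gE_{ij}/(\sqrt2\sigma)}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
By independence and Markov's inequality, with probability at least $1-\eta$,
$$\|P_\Omega(E)\|_F^2\le4\sigma^2\big(|\Omega|\log\sqrt2+\log(1/\eta)\big)\le\delta^2.$$

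On this event $M$ is feasible for (2). Write $\hat M-M=D+Z$ with $D=P_\Omega(\hat M-M)$, so that $\|D\|_F\le2\delta$ and $P_\Omega(Z)=0$. From $\|\hat M\|_*\le\|M\|_*$ and (12) with $\tau\le1/2$, we get
$$\|Z_\perp\|_*\le2\|D\|_*\le4\delta\sqrt{\min(n_1,n_2)}.$$
Part (a) and $p\le1$ give $\|Z\|_F^2\le p^{-1}\big(1+1/(\kappa-\gamma)\big)\|Z_\perp\|_*^2$. The triangle inequality for $D+Z$ now yields (3). ∎
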